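# Information-Directed Reinforcement Learning Is Nearly Minimax for Every Class of Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) starts from the assumption that the optimal action-value function $Q^*$ lies in a known class $\mathcal F$. How much this assumption alone can deliver has been understood only for special classes. We determine the minimax regret for every finite class, up to a factor $\tilde O(H\log|\mathcal F|)$, whenever it exceeds $H\sqrt L$. Here $H$ is the horizon and $L$ is the number of episodes. The answer comes from one Bellman equation, a worst-case form of regularized information-directed sampling (IDS) with $Q^*$ as the learning target. Its maximizers give a model-free algorithm, and its minimizers give hard Markov decision processes (MDPs). No completeness, rank or coverage condition is needed.

We then treat an arbitrary function approximator with unrestricted action sets. Its minimax error is the $H$-fold iterate of a combinatorial modulus, up to a constant factor in the modulus and a polynomial change in the sample size. It follows that an approximator with polynomial metric entropy has a polynomial learning rate at every horizon exactly when it has one for bandits. For a kernel class, we show that the exponent of this rate decays exponentially in $H$.

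## 1 Introduction

IDS [Russo and Van Roy, 2018] chooses policies by weighing reward against information about a *learning target*. Hao and Lattimore [2022] proved prior-free regret bounds for it in tabular and linear MDPs, and their results expose a tension in the choice of target. If the target is the whole environment, an additive form of IDS reduces to dynamic programming, but it pays for every bit of the transition kernel. A coarser target built from value functions improves the regret. However, the dynamic program is lost, and the analysis proceeds one model class at a time.

Behind this lies a basic question. *If all we know is that $Q^*\in\mathcal F$, what is the best possible regret, and does seeking information about $Q^*$ attain it?*

Our first result answers this question for every finite $\mathcal F$. We define a number $\mathfrak C_L$ through a Bellman equation that involves only $\mathcal F$, and prove that the minimax regret satisfies
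$$\mathfrak C_L-12H\sqrt L\ \lesssim\ \mathfrak R_L^*\ \le\ \tilde O(H\log|\mathcal F|)\,\mathfrak C_L .$$
The upper bound is attained by an algorithm, `robust-IDS`, that plans by dynamic programming and learns by betting on temporal-difference (TD) errors. The ratio between the two bounds does not depend on the number of states, actions or transition models.

Our second result makes the answer combinatorial when the action set is unrestricted. For a function approximator $\mathcal G$, a modulus $\omega_N(\alpha)$ measures how far each of $N$ functions can stand out at a point where the others agree to within $\alpha$. The minimax regret per episode lies, roughly, between
$$(\omega_N/4)^{\circ H}(1/N)\qquad\text{and}\qquad(3\omega_N)^{\circ H}(1/N),$$
where $\circ H$ denotes $H$-fold composition and $N$ is polynomially related to $L$. Thus the layer-by-layer amplification of errors in approximate dynamic programming is unavoidable for every approximator, and it is the only obstacle.

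**Related work.** Most guarantees for general value classes add a condition on the dynamics, such as low Bellman rank [Jiang et al., 2017], completeness [Jin et al., 2021] or coverability [Xie et al., 2023]. Under realizability alone, the known results concern particular classes. State aggregation is easy [Dong et al., 2019], as is the case where $Q^*$ and $V^*$ are both linear [Du et al., 2021]. Some finite classes are exponentially hard [Krishnamurthy et al., 2016], and so is linear $Q^*$ [Weisz et al., 2021, 2022, Wang et al., 2021]. Our lower bound in Section 4 extends the shrinking-values idea of Weisz et al. [2021] to all approximators. In tabular MDPs, Goo and Hong [2026] show that posterior sampling has minimax Bayesian regret.

The decision-estimation coefficient (DEC) gives general upper and lower bounds [Foster et al., 2021a, 2023a]. These differ by the log-cardinality of the *model* class, which under realizability grows with the number of states. The model-free DEC of Foster et al. [2023b] replaces this term by $\log|\mathcal F|$ in upper bounds, without a matching lower bound. For convex model classes the gap is also smaller [Foster et al., 2022, Chen et al., 2024]. However, mixtures of MDPs are not MDPs, and they can be exponentially harder to learn.

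The closest works are Chen and Rakhlin [2025], Liu et al. [2025] and Appel and Kosoy [2025]. They group models into convex sets and pay only the logarithm of the number of groups, an idea that we use. Their coefficients are defined on whole trajectories and describe an environment that may change within its group. Section 3 adds two things. It reduces the trade-off to a Bellman equation, and it shows that a *fixed Markov* environment is already as hard as a changing one. Xu [2026] studies information complexity indexed by a general learning target, and arXiv:2612.24588 gives a minimax characterization for policy classes.

We also borrow localization by the optimal value [Foster et al., 2021a, 2023a], robust dynamic programming [Iyengar, 2005], Hellinger tests between convex sets [Le Cam, 1973], and testing by betting [Grünwald et al., 2024].

## 2 Preliminary

**Finite-horizon MDPs.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite, of arbitrary size. An *outcome* is a pair $o=(r,s')\in\mathcal O=\{0,1\}\times\mathcal S$. An environment $\mathcal E$ assigns an unknown outcome law $P_h(s,a)\in\Delta_{\mathcal O}$ to each $(h,s,a)$. Rewards in $[0,1]$ are covered by replacing each one with a coin flip of the same mean.

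**Interaction protocol.** There are $L$ episodes of $H$ steps, each starting at a fixed state $s_1$. Before episode $\ell$, the agent selects a possibly history-dependent policy $\pi^\ell$. It then observes the trajectory, whose total reward is $R_\ell$.

**Value function and regret.** Let $V^{\mathcal E}(\pi)$ be the expected total reward of $\pi$. Let $Q_h^*$ and $V_h^*$ be the optimal value functions. The regret is
$$\mathfrak R_L(\mathcal E)=\mathbb E\sum_{\ell=1}^L\big(V_1^*(s_1)-R_\ell\big).$$
Its average under a prior is the Bayesian regret $\mathfrak{BR}_L$.

**Hypotheses.** Let $\mathcal F$ be a finite set of hypotheses. Each $f\in\mathcal F$ specifies functions $f_h:\mathcal S\times\mathcal A\to\mathbb R$. Put $V_h^f(s)=\max_af_h(s,a)$, $V^f_{H+1}=0$ and $v_f=V_1^f(s_1)$, and define
$$\mathrm{TD}_h^f(s,a,o)=r+V_{h+1}^f(s')-f_h(s,a).$$
Given a tolerance $\varepsilon\ge0$, the outcome laws compatible with $f$ are
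$$\mathcal P_h^f(s,a)=\big\{P\in\Delta_{\mathcal O}:\ |\mathbb E_P\,\mathrm{TD}_h^f(s,a,o)|\le\varepsilon\big\}.\tag{1}$$
We discard $f$ if one of these sets is empty. Let $\mathcal M_f$ contain the environments with $P_h(s,a)\in\mathcal P_h^f(s,a)$ for all $(h,s,a)$. Set $\mathcal M=\bigcup_f\mathcal M_f$ and
$$\mathfrak R^*_L=\inf_{\text{algorithms}}\ \sup_{\mathcal E\in\mathcal M}\mathfrak R_L(\mathcal E).$$

Backward induction gives $|Q_h^*-f_h|\le H\varepsilon$ on $\mathcal M_f$. For $\varepsilon=0$, the class $\mathcal M$ consists of exactly the MDPs with $Q^*\in\mathcal F$. A positive tolerance lets us handle infinite classes by covering.

Section 3 remains valid if the sets (1) are replaced by any nonempty closed convex subsets. This allows side information such as known mean rewards or known supports. Taking singletons gives an arbitrary finite class of models.

**Notations.** We write $\Delta_X$ for the distributions on $X$ and $\mathrm{TV}$ for total variation. We use the following variant of the squared Hellinger distance:
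$$\mathsf D(\bar P,P)=1-\Big(\sum_o\sqrt{\bar P(o)P(o)}\Big)^2,\qquad \mathsf D(\bar P,\mathcal P)=\min_{P\in\mathcal P}\mathsf D(\bar P,P).$$
Cauchy–Schwarz gives $\mathrm{TV}\le\sqrt{\mathsf D}$. Finally, let
$$\iota=1+\log(|\mathcal F|L^2),\qquad K=H\iota\log_2(2L).$$

## 3 Learning the value function

### 3.1 A Bellman equation for information

The regularized IDS of Hao and Lattimore [2022] plans in the posterior mean MDP. Its reward bonus is the average divergence between a sampled transition law and the mean law. We make two changes. The divergence is measured to the whole *set* of laws compatible with a value function, and the mean law is replaced by the least favorable one.

For $\mu\in\Delta_{\mathcal F}$ and $\lambda>0$, define $U=U^{\mu,\lambda}$ by $U_{H+1}=0$ and
$$
\begin{aligned}
U_h(s,a)&=\min_{\bar P\in\Delta_{\mathcal O}}\Big\{\mathbb E_{\bar P}\big[r+U_{h+1}(s')\big]+\lambda\sum_f\mu(f)\,\mathsf D\big(\bar P,\mathcal P_h^f(s,a)\big)\Big\},\\
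U_h(s)&=\max_aU_h(s,a).
\end{aligned}\tag{2}
$$
Thus $U_1(s_1)$ is the amount of reward plus information that the agent can guarantee. We compare it with the value promised by every hypothesis in the support of $\mu$:
$$\delta(\lambda)=\sup_{\mu\in\Delta_{\mathcal F}}\Big(\min_{f:\mu(f)>0}v_f-U_1^{\mu,\lambda}(s_1)\Big)_+ .$$
The function $\delta$ is bounded and nonincreasing. Define the *critical multiplier*
$$\mathfrak C_L=\inf\big\{\lambda\ge12H\sqrt L:\ L\,\delta(\lambda)\le\lambda\big\}.$$

**Theorem 3.1 (Minimax regret of every class).** *Let $\varepsilon=0$. For every finite $\mathcal F$ and every $L$,*
$$\frac{\mathfrak C_L-12H\sqrt L}{512}\ \le\ \mathfrak R_L^*\ \le\ 9K\,\mathfrak C_L .$$

The next two subsections give the two halves, and Appendix A.5 combines them.

### 3.2 Robust IDS

The dual of (2) converts any shortfall in reward into evidence against hypotheses.

**Lemma 3.2.** *Fix $\mu$, $\lambda$ and $\kappa>0$. Play one episode greedily with respect to $U^{\mu,\lambda}$, and let $R$ be its total reward. There are positive functions $(y_f)_{f\in\mathcal F}$ of the trajectory such that:*

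1. *On every trajectory, $R+\lambda H\big(1-\sum_f\mu(f)y_f\big)\ge U_1(s_1)-\kappa$.*
2. *If each outcome has its conditional law in $\mathcal P_h^f(s_h,a_h)$, then $\mathbb E[1/y_f]\le1$.*

The proof is in Appendix A.1. For the sets (1) with $\varepsilon=0$, it also shows that
$$U_h(s,a)=\sup_{b\in\mathbb R^{\mathcal F}}\ \min_{o\in\mathcal O}\Big\{r+U_{h+1}(s')+\lambda\sum_f\mu(f)\frac{b_f\,\mathrm{TD}_h^f(s,a,o)}{1+b_f\,\mathrm{TD}_h^f(s,a,o)}\Big\},\tag{3}$$
where $b$ must keep all denominators positive. The number $b_f$ is a bet on the TD error of $f$, and $y_f$ is the average of $1/(1+b_f\mathrm{TD}^f_h)$ along the trajectory. Each $(h,s,a)$ requires one concave maximization in $|\mathcal F|$ variables. No transition model is estimated.

`Robust-IDS` combines this lemma with a search for the optimal value. Given $\lambda$, set $B=\lambda H\iota$, $u=\max_fv_f$ and $j=0$. Repeat the following *phase* until $L$ episodes have been played.

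1. Let $v=u-2B/2^j$. Set $w_f=1$ if $v_f\ge v$, and $w_f=0$ otherwise.
2. In each episode, play as in Lemma 3.2 with $\mu\propto w$ and $\kappa=1/L$. Then multiply each $w_f$ by $y_f$.
3. If $\sum_fw_f<L^{-2}$ after an episode, the phase *fails* and we set $u\leftarrow v$. If $2^j$ episodes pass without failure, it *succeeds* and we set $j\leftarrow j+1$.

**Theorem 3.3.** *For every $\lambda>0$ and $\mathcal E\in\mathcal M$, `robust-IDS` satisfies*
$$\mathfrak R_L(\mathcal E)\le L\delta(\lambda)+3K\lambda+3H+2LH\varepsilon .$$

The proof is in Appendix A.2.

*Remark.* The agent need not compute $\mathfrak C_L$. It can start from $\lambda=12H\sqrt L$, and restart with $2\lambda$ whenever its weights give $v-U_1(s_1)>\lambda/L$. Such weights certify that $\lambda\le\mathfrak C_L$. The proof of Theorem 3.3 is pathwise and uses $\delta(\lambda)$ only at the weights actually played. For $\varepsilon=0$, the bounds for the successive runs therefore sum geometrically to $O(K\mathfrak C_L)$.

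The same lemma applies to the original Bayesian rule once its target is the value function.

**Proposition 3.4.** *Let $\varepsilon=0$ and $\eta\in(0,1]$. Take any prior on pairs $(f,\mathcal E)$ with $\mathcal E\in\mathcal M_f$. Suppose that $\pi^\ell$ maximizes*
$$\mathbb E_\ell[V^{\mathcal E}(\pi)]+\frac{\lambda H}{\eta}\,\mathbb I_\ell^\pi(f;\text{trajectory}),$$
*where $\mathbb E_\ell$ and $\mathbb I_\ell$ denote expectation and mutual information under the posterior. Then*
$$\mathfrak{BR}_L\le L\delta(\lambda)+LH\eta+\lambda H\eta^{-1}\log|\mathcal F| .$$

The proof is in Appendix A.3. With $\lambda=2\mathfrak C_L$ and the best $\eta$, the bound is $O\big(\mathfrak C_L+H\sqrt{\mathfrak C_LL\log|\mathcal F|}\big)$. By Theorem 3.1, regularized IDS with target $Q^*$ therefore has sample complexity polynomial in $H$, $\log|\mathcal F|$ and the inverse accuracy whenever any algorithm does on $\mathcal M$.

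### 3.3 A matching lower bound

**Theorem 3.5.** *Suppose that $\min_{f:\mu(f)>0}v_f-U_1^{\mu,\lambda}(s_1)\ge\delta_0$ and $\lambda\delta_0\ge128H^2$. Then there are environments $\mathcal E_f\in\mathcal M_f$ such that every algorithm has*
$$\sum_f\mu(f)\,\mathfrak R_L(\mathcal E_f)\ge\frac14\min\Big\{L\delta_0,\frac{\lambda}{128}\Big\}-LH\varepsilon .$$

The complete argument is in Appendix A.4.

*Proof sketch.*

- *Step one.* The minimization in (2) is separate for each $(h,s,a)$, so its minimizers form a single MDP $\bar{\mathcal E}$. Projecting each outcome law onto $\mathcal P_h^f(s,a)$ gives an MDP $\mathcal E_f\in\mathcal M_f$. No mixture of MDPs is needed.
- *Step two.* In $\bar{\mathcal E}$, every policy falls short of the promised value by at least $\delta_0$ plus $\lambda$ times the information it collects.
- *Step three.* Until it has collected a constant amount of information, the agent cannot tell $\mathcal E_f$ from $\bar{\mathcal E}$. Collecting that much costs order $\lambda$, and not collecting it costs order $L\delta_0$. ∎

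**Corollary 3.6.** *Let $\varepsilon=0$. Suppose that some algorithm has regret at most $\gamma n$ on $\mathcal M$ over $n\ge H^2/\gamma^2$ episodes. Then `robust-IDS` with $\lambda=2\mathfrak C_n$ has regret $O(\gamma L)$ whenever $L\ge Kn$.*

*Remark.* The lower bound uses just one MDP for each hypothesis. The upper bound, with $v_f$ as the benchmark, holds even if an adversary chooses each outcome law from $\mathcal P_h^f(s,a)$ after seeing the entire past. Up to the factors in Theorem 3.1, three problems are therefore equally hard:

- model-based RL with the worst choice of one MDP per value function;
- value-based RL in an arbitrary MDP with $Q^*\in\mathcal F$;
- value-based RL in a changing, non-Markov environment that obeys the Bellman equation of some $f\in\mathcal F$.

## 4 Learning with a function approximator

We now ask what a given approximator can achieve across all the MDPs in which it might be used.

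### 4.1 An iterated modulus

Let $\mathcal G$ be a class of functions $g:\mathcal Z\to[-1,1]$. Let $\mathcal N(\varepsilon)$ be the size of a smallest sup-norm $\varepsilon$-net contained in $\mathcal G$. A *probe* is a map
$$p(g)=b+c\,g(z),\qquad z\in\mathcal Z,\quad b\in\mathbb R,\quad|c|\le1 .$$

An *architecture* consists of finite sets $\mathcal S,\mathcal A$ and a known probe $p_{h,s,a}$ for each $(h,s,a)$. An MDP is realizable if
$$Q_h^*(s,a)=p_{h,s,a}(g_h)\quad\text{for some }g_1,\dots,g_H\in\mathcal G .$$
So each state-action pair has a known feature, offset and scale. For a linear or kernel class, the offset is one extra feature coordinate. Let $\mathfrak R_L^*(\mathcal G,H)$ be the supremum, over architectures, of the minimax regret on realizable MDPs.

**Definition 4.1.** *For $\alpha>0$, the modulus $\omega_N(\alpha)$ is the supremum of those $\gamma$ for which there are $g_1,\dots,g_N\in\mathcal G$ and probes $p_1,\dots,p_N$ with*
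$$p_i(g_i)\ge\gamma\quad\text{and}\quad|p_i(g_j)|\le\alpha\qquad\text{for all }i\ne j .$$
*We call such a configuration a star with peak $\gamma$ and noise $\alpha$.*

This is a two-scale relative of the star number [Hanneke and Yang, 2015, Foster et al., 2021b]. The modulus is nondecreasing in $\alpha$ and nonincreasing in $N$. For $N\ge2$ it satisfies $\alpha\le\omega_N(\alpha)\le\alpha+2$.

**Theorem 4.2 (Regret of every approximator).** *There is a universal constant $C$ such that the following hold for all $\mathcal G$, $H$ and $N\ge3$.*

1. *If $L\ge2$ and $L\ge C(HN)^7\log\big(L\,\mathcal N(\tfrac1{8HN^3})\big)\log L$, then*
$$\mathfrak R_L^*(\mathcal G,H)\le8L\cdot(3\omega_N)^{\circ H}(1/N).$$
2. *If $L\le N/H$, then*
$$\mathfrak R_L^*(\mathcal G,H)\ge\frac L{24}\Big[(\omega_N/4)^{\circ H}(1/N)-\frac1N\Big].$$

Appendix B.1 proves the first part by bounding $\delta(\lambda)$. Appendix B.2 proves the second with $N$ actions and known deterministic transitions.

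As a check, take linear functions on the unit ball of $\mathbb R^d$. Nearly orthogonal vectors give $\omega_N(\alpha)\ge\min\{8\alpha,1\}$ for $N\le e^{cd}$, with a universal $c>0$. The second part then recovers the $2^{\Omega(\min\{d,H\})}$ growth found by Weisz et al. [2021], up to a factor $H$.

### 4.2 From bandits to MDPs

**Corollary 4.3.** *Suppose that $\log\mathcal N(\varepsilon)=O(\varepsilon^{-q})$ and that $\mathfrak R_L^*(\mathcal G,1)=O(L^{1-\rho})$ for some $\rho\in(0,1]$. Then, for every fixed $H$,*
$$\mathfrak R_L^*(\mathcal G,H)\le L^{1-\rho^H/(7+3q)+o(1)} .$$
*Conversely, $\mathfrak R_L^*(\mathcal G,1)\le\mathfrak R_L^*(\mathcal G,H)$.*

The next result removes the completeness assumption from guarantees based on the eluder dimension, at a price exponential in $H$. The linear example shows that some such price must be paid.

**Corollary 4.4.** *Suppose that the eluder dimension of $\mathcal G$ at scale $1/N$ is at most $d$, where $d\ge1$ and $N-1>d\log_2N$. For $L$ as in the first part of Theorem 4.2,*
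$$\mathfrak R_L^*(\mathcal G,H)\le8L(15\sqrt d)^H/N .$$

### 4.3 Kernel classes

The exponential decay of the exponent in Corollary 4.3 does occur. For $\beta>0$, consider the following unit ball of a reproducing kernel Hilbert space:
$$\mathcal Z=\Big\{z\in\ell_2:\sum_{k\ge1}k^{2\beta}z_k^2\le1\Big\},\qquad\mathcal G_\beta=\big\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\big\}.$$

**Corollary 4.5.** *Let $\rho=2\beta/(2\beta+1)$. For fixed $H$ and $\beta$, as $L\to\infty$,*
$$L^{1-\rho^H-o(1)}\le\mathfrak R_L^*(\mathcal G_\beta,H)\le L^{1-\rho^H/(14+6/\beta)+o(1)} .$$

Reaching a small average regret $\gamma$ therefore takes $(1/\gamma)^{\Theta_\beta(\rho^{-H})}$ episodes. Under Bellman completeness, the exponent of $1/\gamma$ can be taken independent of $H$ [Jin et al., 2021]. All three corollaries are proved in Appendix B.3.

## 5 Conclusion

Seeking information about the value function is nearly minimax optimal for every finite value class, and one Bellman equation produces both the algorithm and the hard instances.

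Several limitations remain. Theorem 3.1 does not resolve regret below $H\sqrt L$, and it leaves the factor $K$. The planner enumerates states and hypotheses. Assumptions that couple different state-action pairs, such as low Bellman rank, lie outside the characterization. Theorem 4.2 allows large action sets and loses a polynomial in $N$. A combinatorial formula for a fixed number of actions would be a natural next step.

## A Proofs of learning the value function

### A.1 Proof of Lemma 3.2

For a set $\mathcal P$ of outcome laws, let
$$\mathsf E(\mathcal P)=\{e\in(0,\infty)^{\mathcal O}:\ \mathbb E_Pe\le1\text{ for all }P\in\mathcal P\}.$$
Lemma C.1 gives $\mathsf D(\bar P,\mathcal P)=\sup_{e\in\mathsf E(\mathcal P)}\mathbb E_{\bar P}[1-1/e]$. Substitute this into (2). The objective is linear in $\bar P$ and concave in $(e_f)_f$, so the minimax theorem yields
$$U_h(s,a)=\sup_{e_f\in\mathsf E(\mathcal P_h^f(s,a))}\ \min_o\Big\{r+U_{h+1}(s')+\lambda\sum_f\mu(f)\Big(1-\frac1{e_f(o)}\Big)\Big\}.\tag{4}$$

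For each $(h,s,a)$, choose $(e_f)_f$ within $\kappa/H$ of the supremum. Let $e_{f,h}$ be the value of the chosen function at the outcome of step $h$, and define
$$y_f=\frac1H\sum_{h=1}^H\frac1{e_{f,h}}.$$

Because the action is greedy,
$$r_h+U_{h+1}(s_{h+1})+\lambda\sum_f\mu(f)(1-1/e_{f,h})\ge U_h(s_h)-\kappa/H .$$
Summing over $h$ gives the first claim.

The harmonic mean is at most the arithmetic mean, so $1/y_f\le H^{-1}\sum_he_{f,h}$. Under the condition of the second claim, each $e_{f,h}$ has conditional expectation at most one. This proves that claim.

Finally, take the sets (1) with $\varepsilon=0$. Linear programming duality gives
$$\max_{P\in\mathcal P_h^f(s,a)}\mathbb E_Pe=\min_{b\in\mathbb R}\max_o\big[e(o)-b\,\mathrm{TD}_h^f(s,a,o)\big].$$
Every feasible $e_f$ is therefore dominated by some $1+b_f\mathrm{TD}_h^f$, which is itself feasible. Hence (4) reduces to (3). ∎

### A.2 Proof of Theorem 3.3

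Let $\mathcal E\in\mathcal M_{f^*}$, and write $v^*=v_{f^*}$ and $\delta'=\delta(\lambda)+1/L$.

**One phase.** Consider a phase at level $v$ that lasts $n$ episodes, possibly cut short by the end of the interaction. Let $Z_t=\sum_f\mu(f)y_f$ in its $t$-th episode. This is the factor by which the total weight changes.

The total weight starts at most $|\mathcal F|$ and is at least $L^{-2}$ before the last episode. Use $1-Z_t\le-\log Z_t$ for $t<n$, and $1-Z_n\le1$. This gives $\sum_t(1-Z_t)\le\iota$.

Every hypothesis with positive weight has $v_f\ge v$, so $U_1(s_1)\ge v-\delta(\lambda)$. By Lemma 3.2, on every sample path,
$$\sum_{t=1}^n(v^*-R_t-\delta')\le n(v^*-v)+B.\tag{5}$$
Call the left side the *cost* of the phase.

**Failures are correct.** Suppose that a phase has $v\le v^*$. By Lemma 3.2, $1/w_{f^*}$ is then a nonnegative supermartingale starting at one. Ville's inequality bounds the conditional probability that it reaches $L^2$ by $L^{-2}$.

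There are at most $L$ phases. So with probability at least $1-1/L$, every failed phase has $v>v^*$. On this event $u\ge v^*$ throughout, and (5) shows that each failed phase costs at most $B$.

**Summing the costs.** Work on this event. Let $x_j=u-v^*\ge0$ during the successful phase with index $j$. By (5), that phase costs at most $3B-2^jx_j$.

Each failure with index $j+1$ lowers $u$ by $B/2^j$. There are thus at most $2^jx_j/B$ such failures, and together they cost at most $2^jx_j$. This cancels the negative term.

Initially $u-v^*\le H+2H\varepsilon$. Each failure with index $0$ lowers $u$ by $2B$, so these failures cost at most $H/2+H\varepsilon$ in total.

An unfinished last phase costs at most $3B$. The successful and unfinished phases number at most $\log_2(2L)$. Therefore
$$\sum_{\ell=1}^L(v^*-R_\ell)\le L\delta(\lambda)+1+3B\log_2(2L)+H/2+H\varepsilon .$$

Replacing $v^*$ by $V_1^*(s_1)$ adds at most $LH\varepsilon$. The complementary event adds at most $H$ to the expectation. Since $B\log_2(2L)=K\lambda$, the theorem follows. ∎

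### A.3 Proof of Proposition 3.4

Fix an episode, and let $\nu$ be the posterior law of the true hypothesis $f^*$. Let $v$ be the largest number such that $m:=\nu(v_f\ge v)\ge\eta$. Then $\nu(v_f>v)<\eta$, so $\mathbb E_\ell v_{f^*}\le v+H\eta$.

Apply Lemma 3.2 to $\mu=\nu(\cdot\mid v_f\ge v)$, and call its policy $\pi$. Reset $y_f=1$ outside the support of $\mu$, and put $Z=\sum_f\nu(f)y_f$.

Given the trajectory, $\nu(f)y_f/Z$ is a distribution on $\mathcal F$. The KL divergence of the updated posterior from this distribution is nonnegative. Hence
$$\mathbb I_\ell^\pi\ \ge\ \mathbb E_\ell\log\frac{y_{f^*}}Z\ \ge\ \mathbb E_\ell[1-Z]\ =\ m\,\mathbb E_\ell\Big[1-\sum_f\mu(f)y_f\Big].$$
The second inequality uses $-\log Z\ge1-Z$ and $\mathbb E_\ell\log y_{f^*}\ge-\log\mathbb E_\ell[1/y_{f^*}]\ge0$.

Take expectations in the first claim of Lemma 3.2, and let $\kappa\to0$. Since $m\ge\eta$,
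$$\mathbb E_\ell[V^{\mathcal E}(\pi)]+\lambda H\eta^{-1}\mathbb I_\ell^\pi\ \ge\ \mathbb E_\ell v_{f^*}-H\eta-\delta(\lambda).$$
The maximizer $\pi^\ell$ satisfies the same inequality. Summing over episodes proves the claim, because the chain rule bounds the total expected information by $\log|\mathcal F|$. ∎

### A.4 Proof of Theorem 3.5

**The environments.** Let $\bar P_h(s,a)$ attain the minimum in (2). Let $P_h^f(s,a)\in\mathcal P_h^f(s,a)$ be closest to it in $\mathsf D$. Both exist by compactness. They define MDPs $\bar{\mathcal E}$ and $\mathcal E_f\in\mathcal M_f$.

Write $\bar{\mathbb E}^\pi$ for expectation under $\pi$ in $\bar{\mathcal E}$, and set
$$I_f(\pi)=\bar{\mathbb E}^\pi\sum_{h=1}^H\mathsf D\big(\bar P_h(s_h,a_h),P_h^f(s_h,a_h)\big),\qquad I(\pi)=\sum_f\mu(f)I_f(\pi).$$
By (2), $U$ is the optimal value function of $\bar{\mathce E}$ with the information bonus added to its rewards. Thus every policy satisfies
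$$V^{\bar{\mathcal E}}(\pi)+\lambda I(\pi)\le U_1(s_1).\tag{6}$$

**One episode.** The claim concerns an average over $\mu$, so we may assume that the algorithm is deterministic. Let $\mathrm{gap}_f(\pi)\ge0$ be the suboptimality of $\pi$ in $\mathcal E_f$.

Lemma C.2 gives $V^{\mathcal E_f}(\pi)\le V^{\bar{\mathcal E}}(\pi)+H\sqrt{8I_f(\pi)}$. For $f$ in the support of $\mu$, combining this with (6) gives
$$\mathrm{gap}_f(\pi)+H\varepsilon\ge\delta_0+\lambda I(\pi)-H\sqrt{8I_f(\pi)}.\tag{7}$$
By Jensen's inequality, the AM–GM inequality and $\lambda\delta_0\ge128H^2$,
$$\sum_f\mu(f)H\sqrt{8I_f(\pi)}\le H\sqrt{8I(\pi)}\le\tfrac18\big(\delta_0+\lambda I(\pi)\big).\tag{8}$$

**Stopping.** Let $\tau$ be the first $\ell\le L$ with $\sum_{k\le\ell}I(\pi^k)>1/128$, and let $\tau=L$ if there is none. Let $T$ be the transcript of the first $\tau-1$ episodes. It determines $\tau$ and $\pi^1,\dots,\pi^\tau$. Moreover,
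$$Y:=\sum_{\ell\le\tau}\big(\delta_0+\lambda I(\pi^\ell)\big)\ \ge\ m:=\min\{L\delta_0,\lambda/128\}.$$

Fix $T$. By (8) and Markov's inequality, a set of hypotheses of $\mu$-measure at least $3/4$ satisfies $\sum_{\ell\le\tau}H\sqrt{8I_f(\pi^\ell)}\le Y/2$. For these hypotheses, (7) implies
$$\sum_{\ell\le\tau}\big(\mathrm{gap}_f(\pi^\ell)+H\varepsilon\big)\ge m/2.\tag{9}$$

**Change of measure.** Whether an episode belongs to $T$ is decided before it starts. Pad $T$ with dummy symbols and apply Lemma C.2. If $\mathrm{TV}_f$ is the distance between the laws of $T$ in $\bar{\mathcal E}$ and $\mathcal E_f$, then
$$\sum_f\mu(f)\mathrm{TV}_f^2\le8\,\bar{\mathbb E}\sum_{\ell<\tau}I(\pi^\ell)\le\frac1{16}.$$
So the average of $\mathrm{TV}_f$ is at most $1/4$.

Now draw $f\sim\mu$ and run the algorithm in $\mathcal E_f$. The event (9) has probability at least $3/4-1/4=1/2$. All gaps are nonnegative, so the average regret is at least $m/4-LH\varepsilon$. ∎

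### A.5 Proofs of Theorem 3.1 and Corollary 3.6

For the upper bound, take $\lambda=2\mathfrak C_L$. Monotonicity gives $L\delta(\lambda)\le\lambda$. Theorem 3.3 then bounds the regret by $2\mathfrak C_L+6K\mathfrak C_L+3H\le9K\mathfrak C_L$.

The lower bound is trivial if $\mathfrak C_L=12H\sqrt L$. Otherwise take $12H\sqrt L\le\lambda<\mathfrak C_L$, so that $\delta(\lambda)>\lambda/L$. Some $\mu$ then satisfies the conditions of Theorem 3.5 with $\delta_0=\lambda/L$, because $\lambda\delta_0\ge144H^2$. Hence $\mathfrak R^*_L\ge\lambda/512$. Let $\lambda$ increase to $\mathfrak C_L$.

In the corollary, the lower bound gives $\mathfrak C_n\le512\gamma n+12H\sqrt n\le524\gamma n$. For $\lambda=2\mathfrak C_n$ we have $\delta(\lambda)\le\lambda/n$. Since $K\le L/n$, Theorem 3.3 bounds the regret by $9\mathfrak C_nL/n=O(\gamma L)$. ∎

## B Proofs of learning with a function approximator

Write $\omega=\omega_N$ throughout.

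### B.1 Proof of the upper bound in Theorem 4.2

Fix an architecture, and set
$$\varepsilon=\frac1{4HN^3},\qquad\zeta=\frac1{2HN^2},\qquad\lambda=\frac{8H^3}{\varepsilon^2}.$$
Define $\alpha_{H+1}=1/N$ and $\alpha_h=3\omega(\alpha_{h+1})$. Then $\alpha_h\ge3\alpha_{h+1}$.

Let $\mathcal F$ consist of the $H$-tuples $f=(g_1^f,\dots,g_H^f)$ from an $\varepsilon/2$-net of $\mathcal G$, with $f_h(s,a)=p_{h,s,a}(g_h^f)$. Use the sets (1), discarding hypotheses as in Section 2. Every realizable MDP belongs to $\mathcal M$. We will show that
$$\delta(\lambda)\le7\alpha_1.\tag{10}$$

**Bellman errors are small on average.** Fix $\mu$, and let $v=\min_{f:\mu(f)>0}v_f\le2H$. Define $\bar{\mathcal E}$ and $I$ as in Appendix A.4.

If $U_1(s_1)\ge v$, there is nothing to prove for this $\mu$. Otherwise (6) gives $I(\pi)\le2H/\lambda$ for every policy. Put
$$\xi_h^f(s,a)=\big|\mathbb E_{\bar P_h(s,a)}\mathrm{TD}_h^f(s,a,o)\big|,\qquad\bar\xi_h=\sum_f\mu(f)\xi_h^f .$$
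As $o$ varies, the TD error ranges over an interval of length at most $2H$. Thus $\xi_h^f\le\varepsilon+2H\sqrt{\mathsf D(\bar P_h,P_h^f)}$. For every policy, Jensen's inequality now gives
$$\bar{\mathbb E}^\pi\,\bar\xi_h(s_h,a_h)\le\varepsilon+2H\sqrt{2H/\lambda}=2\varepsilon=\zeta/N.\tag{11}$$

**Removing exposed hypotheses.** Let $\mathcal F_{H+1}$ be the support of $\mu$. For $h=H,\dots,1$, call $f\in\mathcal F_{h+1}$ *exposed* if some probe $p$ satisfies
$$|p(g_h^f)|>\omega(\alpha_{h+1})\quad\text{and}\quad\mu\big\{f'\in\mathcal F_{h+1}:|p(g_h^{f'})|>\alpha_{h+1}\big\}\le\zeta .$$
Let $\mathcal F_h$ contain the members of $\mathcal F_{h+1}$ that are not exposed.

The exposed set has mass at most $N^2\zeta$. To see this, suppose that its mass is larger. Draw $N$ independent hypotheses from $\mu$ conditioned on it, with layer-$h$ functions $g_i$ and fixed witnessing probes $p_i$. For $i\ne j$, the probability that $|p_i(g_j)|>\alpha_{h+1}$ is below $N^{-2}$. Some draw therefore avoids all of these events. After changing the signs of the probes, it forms a star with noise $\alpha_{h+1}$ and peak above $\omega(\alpha_{h+1})$, a contradiction.

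It follows that $\mu(\mathcal F_1)\ge1-HN^2\zeta=1/2$.

**Propagating widths.** Define $\sigma_{H+1}=0$ and
$$\sigma_h(s,a)=\tfrac12\max_{f,f'\in\mathcal F_h}|f_h(s,a)-f'_h(s,a)|,\qquad\sigma_h(s)=\max_a\sigma_h(s,a).$$
We prove by backward induction that
$$\bar{\mathbb E}^\pi\sigma_h(s_h)\le\alpha_h\quad\text{for every policy }\pi.\tag{12}$$

Fix $(s,a)$. For $f,f'\in\mathcal F_{h+1}$ we have $|V_{h+1}^f(s')-V_{h+1}^{f'}(s')|\le2\sigma_{h+1}(s')$. Hence there is a number $m$ such that
$$|f_h(s,a)-m|\le\mathbb E_{\bar P_h(s,a)}\sigma_{h+1}(s')+\xi_h^f(s,a)\qquad\text{for all }f\in\mathcal F_{h+1}.$$
Let
$$t=\alpha_{h+1}+\mathbb E_{\bar P_h(s,a)}\sigma_{h+1}(s')+\bar\xi_h(s,a)/\zeta .$$
Since $t\ge\alpha_{h+1}$, the map $p=(\alpha_{h+1}/t)(p_{h,s,a}-m)$ is a probe.

By Markov's inequality, the members of $\mathcal F_{h+1}$ with $|p(g_h^f)|>\alpha_{h+1}$ have mass at most $\zeta$. No member of $\mathcal F_h$ is exposed, so $|p(g_h^f)|\le\omega(\alpha_{h+1})$ on $\mathcal F_h$. This gives
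$$\sigma_h(s,a)\le t\,\omega(\alpha_{h+1})/\alpha_{h+1}.$$

Modify $\pi$ so that it maximizes $\sigma_h(s_h,\cdot)$ at step $h$. This leaves the law of $s_h$ unchanged. By (11) and the induction hypothesis, $t$ has expectation at most $2\alpha_{h+1}+1/N\le3\alpha_{h+1}$ under the modified policy. This proves (12).

**A good policy.** Let $\pi$ be greedy for one fixed member of $\mathcal F_1$. Every $f\in\mathcal F_1$ then satisfies $V_h^f(s)-f_h(s,\pi_h(s))\le4\sigma_h(s)$. Telescoping and (12) give
$$v_f-V^{\bar{\mathcal E}}(\pi)=\bar{\mathbb E}^\pi\sum_h\big[V_h^f(s_h)-f_h(s_h,a_h)-\mathrm{TD}_h^f\big]\le\sum_h\big(4\alpha_h+\bar{\mathbb E}^\pi\xi_h^f\big).$$
Average over $\mu(\cdot\mid\mathcal F_1)$, and use (11), $\mu(\mathcal F_1)\ge1/2$ and $\sum_h\alpha_h\le\frac32\alpha_1$. We obtain
$$v-V^{\bar{\mathcal E}}(\pi)\le6\alpha_1+4H\varepsilon\le7\alpha_1 .$$
Together with (6), this proves (10).

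**The regret.** We have $\lambda=128H^5N^6$ and $\log|\mathcal F|\le H\log\mathcal N(\varepsilon/2)$. For a large enough $C$, the condition on $L$ gives $3K\lambda+3H\le L/N$. Also $2H\varepsilon\le1/N$ and $\alpha_1\ge3/N$. Theorem 3.3 therefore bounds the regret by $8L\alpha_1$. ∎

### B.2 Proof of the lower bound in Theorem 4.2

Let $x_0=1/N$ and $x_{k+1}=\omega(x_k)/4$. The sequence is monotone because $\omega$ is nondecreasing. It is bounded by one because $\omega(x)\le x+2$. If $x_H\le x_0$, the claim is trivial, so assume that the sequence is nondecreasing.

**The stars.** In this proof, put $\alpha_h=x_{H-h}/24$ for $0\le h\le H$, and $\gamma_h=3\alpha_{h-1}$ for $1\le h\le H$. Then $\alpha_h\le\alpha_{h-1}\le1/24$.

Since $3x_{H-h+1}<\omega(x_{H-h})$, there is a star with peak $3x_{H-h+1}$ and noise $x_{H-h}$. Shrinking its probes gives functions $g_i^h$ and probes $p_a^h$, for $i,a\in[N]$, with
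$$p_a^h(g_i^h)=\gamma_h\mathbf 1\{a=i\}+E_h(a,i),\qquad E_h(i,i)=0,\qquad|E_h|\le\alpha_h .$$
Set $E_0=0$.

**The environments.** Let $\mathcal S=\mathcal A=[N]$, and let action $a$ always lead to state $a$. In $\mathcal E_i$, the reward at $(h,s,a)$ is Bernoulli with mean
$$\tfrac12+E_{h-1}(s,a)-\gamma_h\mathbf 1\{a\ne i\}+\mathbf 1\{h=H\}E_H(a,i).$$
This is within $5/24$ of $1/2$, so it is a valid mean. We claim that
$$
\begin{aligned}
Q_h^*(s,a)&=\tfrac{H-h+1}2+E_{h-1}(s,a)-\gamma_h+p_a^h(g_i^h),\\
V_h^*(s)&=\tfrac{H-h+1}2+E_{h-1}(s,i).
\end{aligned}\tag{13}
$$

For $h=H$, the first identity is the definition of the reward. For $h<H$, it follows by adding the reward to the second identity at layer $h+1$.

To deduce the second identity from the first, subtract $(H-h+1)/2$ from the action values. Action $i$ then has value $E_{h-1}(s,i)\ge-\alpha_{h-1}$. Every other action has value at most $\alpha_{h-1}-\gamma_h+\alpha_h\le-\alpha_{h-1}$. So action $i$ is optimal, and (13) follows by backward induction.

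The offsets in the first line of (13) do not depend on $i$. All the $\mathcal E_i$ are therefore realizable in one architecture. Any first action other than $i$ loses at least $\gamma_1-\alpha_1\ge x_H/12$.

**Indistinguishability.** Consider the reference MDP with the same transitions and mean rewards $\frac12+E_{h-1}(s,a)-\gamma_h$. At any $(h,s,a)$, the distance between its outcome law and that of $\mathcal E_i$, averaged over uniform $i$, is at most
$$\gamma_h/N+\alpha_H\le1/(6N).$$
Couple the two interactions step by step. The average distance between their full transcripts is then at most $HL/(6N)\le1/6$.

In the reference MDP, the first action of a given episode equals a uniform $i$ with probability $1/N\le1/3$. In $\mathcal E_i$, it therefore differs from $i$ with average probability at least $1/2$. The average regret is at least $Lx_H/24$. ∎

### B.3 Proofs of the corollaries

**Corollary 4.3.** The lower bound with $H=1$ and $L=N$ gives $\omega_N(1/N)=O(N^{-\rho})$. For $1/N\le\alpha\le1/3$, put $N'=\lfloor1/\alpha\rfloor\le N$. By monotonicity,
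$$\omega_N(\alpha)\le\omega_{N'}(1/N')=O(\alpha^\rho),$$
uniformly in $N$. Hence $(3\omega_N)^{\circ H}(1/N)=O(N^{-\rho^H})$. The upper bound applies with $N=L^{1/(7+3q)-o(1)}$, which proves the first claim.

For the converse, extend a one-step architecture by zero probes. Extend its environments by zero rewards and fixed transitions. ∎

**Corollary 4.4.** Recall the definition of Russo and Van Roy [2013]. A point $z$ is $t$-independent of a sequence if two functions in $\mathcal G$ differ by more than $t$ at $z$, and by at most $t$ in Euclidean norm on the sequence. The eluder dimension at scale $1/N$ is the length of a longest sequence in which, for some $t\ge1/N$, each point is $t$-independent of its predecessors.

Let $\alpha\ge1/N$, and suppose that a star has noise $\alpha$ and peak above $5\sqrt d\,\alpha$. Write $p_i(g)=b_i+c_ig(z_i)$. For distinct $i,j<N$,
$$|c_i|\,|g_i(z_i)-g_N(z_i)|>4\sqrt d\,\alpha,\qquad|c_i|\,|g_j(z_i)-g_N(z_i)|\le2\alpha .$$
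The first inequality forces $|c_i|>2/N$. So the $|c_i|$ occupy at most $\log_2N$ dyadic intervals, and one interval $(c/2,c]$ contains $d+1$ of them.

Put $t=4\sqrt d\,\alpha/c\ge1/N$. For each of these $d+1$ indices $j$, the pair $(g_j,g_N)$ shows that $z_j$ is $t$-independent of the other $d$ points. This contradicts the bound on the dimension.

Thus $\omega_N(\alpha)\le5\sqrt d\,\alpha$ for all $\alpha\ge1/N$, and Theorem 4.2 gives the claim. ∎

**Corollary 4.5, lower bound.** Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_N\in\mathbb R^k$ with $|\langle u_i,u_j\rangle|\le2\sqrt{\log N/k}$ for $i\ne j$. Take $\theta_i=u_i$ and $z_i=k^{-\beta}u_i\in\mathcal Z$. This is a star with peak $k^{-\beta}$ and noise $2k^{-\beta-1/2}\sqrt{\log N}$.

For $\alpha\le1$, let $y=\alpha/(2\sqrt{\log N})$ and $k=\lceil y^{-2/(2\beta+1)}\rceil$. We obtain $\omega_N(\alpha)\ge2^{-\beta}y^\rho$. Iterating gives $(\omega_N/4)^{\circ H}(1/N)\ge N^{-\rho^H-o(1)}$. Apply Theorem 4.2 with $N=HL$.

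**Corollary 4.5, upper bound.** Take a star with peak $\gamma$ and noise $\alpha$. Let $n=N-1$ and $x=\alpha+n^{-1/2}$. Define an $n\times n$ matrix by
$$M_{ij}=p_i(g_j)-p_i(g_N)=c_i\langle z_i,\theta_j-\theta_N\rangle .$$
Then $\operatorname{tr}M\ge n(\gamma-\alpha)$ and $\|M\|_F\le2nx$.

Split each $z_i$ after coordinate $k$, and write $M=M'+M''$ accordingly. The matrix $M'$ has rank at most $k$. The matrix $M''$ is a product of factors with Frobenius norms at most $\sqrt n\,k^{-\beta}$ and $2\sqrt n$. Its nuclear norm is therefore at most $2nk^{-\beta}$.

Let $\Pi$ be the orthogonal projection onto the column space of $M'$. Then
$$\operatorname{tr}M=\operatorname{tr}(\Pi M)+\operatorname{tr}\big((\mathrm{Id}-\Pi)M''\big)\le2n\sqrt k\,x+2nk^{-\beta}.$$
For $x\le1$, the choice $k=\lceil x^{-2/(2\beta+1)}\rceil$ gives $\omega_N(\alpha)\le6x^\rho$. Iterating gives $(3\omega_N)^{\circ H}(1/N)=O(N^{-\rho^H/2})$.

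Truncating $\theta$ after $k$ coordinates changes its function by at most $k^{-\beta}$. Covering the remaining ball shows that $\log\mathcal N(\varepsilon)=O(\varepsilon^{-1/\beta}\log(1/\varepsilon))$. Theorem 4.2 thus applies with $N=L^{1/(7+3/\beta)-o(1)}$. ∎

## C Supporting lemmas

We use the following form of the minimax theorem [Sion, 1958]. Consider a continuous function on a product of two convex sets, one of them compact. If it is convex in the minimized variable and concave in the maximized variable, then the infimum and supremum can be exchanged.

The first lemma is a form of the classical duality between tests and Hellinger affinity [Le Cam, 1973].

**Lemma C.1.** *If $\mathcal P\subset\Delta_{\mathcal O}$ is nonempty, closed and convex, then*
$$\mathsf D(\bar P,\mathcal P)=\sup_{e\in\mathsf E(\mathcal P)}\mathbb E_{\bar P}[1-1/e].$$

*Proof.* Let $m=\max_{P\in\mathcal P}\sum_o\sqrt{\bar P(o)P(o)}$. We must show that $\inf_e\mathbb E_{\bar P}[1/e]=m^2$. Cauchy–Schwarz gives $m^2\le\mathbb E_{\bar P}[1/e]$ for every feasible $e$.

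For the converse, minimize coordinatewise over $u\in(0,\infty)^{\mathcal O}$ and apply the minimax theorem:
$$2m=\max_P\inf_u\big(\mathbb E_Pu+\mathbb E_{\bar P}[1/u]\big)=\inf_u\big(\max_P\mathbb E_Pu+\mathbb E_{\bar P}[1/u]\big).$$
Given $u$, the function $e=u/\max_P\mathbb E_Pu$ is feasible. The quantity $\mathbb E_{\bar P}[1/e]$ is the product of the two terms in the last bracket. It is therefore at most the square of half their sum. Taking the infimum over $u$ completes the proof. ∎

The second lemma is a version of Hellinger subadditivity [Jayram, 2009, Foster et al., 2021a]. We include a direct proof.

**Lemma C.2.** *Let $\bar{\mathbb P}$ and $\mathbb P$ be laws of a finite sequence of finite-valued observations $o_1,\dots,o_n$. Let $\bar P_i$ and $P_i$ be the conditional laws of $o_i$ given the past. Then*
$$\mathrm{TV}(\bar{\mathbb P},\mathbb P)^2\le8\,\bar{\mathbb E}\sum_{i=1}^n\mathsf D(\bar P_i,P_i).$$

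*Proof.* Work under $\bar{\mathbb P}$. Let $X_i=\sqrt{P_i(o_i)/\bar P_i(o_i)}$ and $\Lambda_i=X_1\cdots X_i$, with $\Lambda_0=1$. Let $d_i$ be the conditional expectation of $1-X_i$ given the past. Then $0\le d_i\le\mathsf D(\bar P_i,P_i)$. The conditional expectation of $X_i^2$ is at most one, so that of $(1-X_i)^2$ is at most $2d_i$.

Put $\varphi(x)=(1-x)_+^2$. If $x\ge1$, then $\varphi(xX_i)\le(1-X_i)^2$. If $0\le x\le1$, then
$$\varphi(xX_i)\le\varphi(x)+2x(1-x)(1-X_i)+x^2(1-X_i)^2 .$$
In both cases, the conditional expectation of $\varphi(xX_i)$ is at most $\varphi(x)+2d_i$. Taking $x=\Lambda_{i-1}$ and summing gives $\bar{\mathbb E}\varphi(\Lambda_n)\le2\bar{\mathbb E}\sum_id_i$.

Finally,
$$\mathrm{TV}(\bar{\mathbb P},\mathbb P)=\bar{\mathbb E}(1-\Lambda_n^2)_+\le2\,\bar{\mathbb E}(1-\Lambda_n)_+\le2\sqrt{\bar{\mathbb E}\varphi(\Lambda_n)} .$$
Squaring gives the claim. ∎
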